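# Recomputation Without Caps: PSPACE-Completeness on Chains with Skip Connections, and the Limits of Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory planners for neural networks rely on two simplifications: computation graphs are narrow, and a few recomputations per operator are enough. We show that narrowness does not make the underlying problem any easier, and that the second simplification changes the problem. Deciding whether a network can run within a memory budget, with recomputation allowed, is PSPACE-complete on a single chain of operators with non-crossing skip connections. Our graphs are series–parallel and outerplanar, have pathwidth two and in-degree two, and have exactly one topological order. Their tensor sizes are polynomially bounded. Since treewidth one is solvable in polynomial time, the width threshold is exact. A second reduction shows that the classical unweighted pebble game is PSPACE-complete at pathwidth five. Unless NP = PSPACE, these narrow graphs admit neither short certificates of optimality nor compact exact integer programs. Unconditionally, saving the last unit of memory on a chain can require exponentially many recomputations. We also answer a question of Fomin, Koryabkin and Sheludko: both of their trap bounds can be below the one-shot optimum by a linear factor at the same time.

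## 1 Introduction

Before a network is deployed on a small device, someone has to decide whether it fits. If no operator order is good enough, values can be dropped and recomputed later. Finding the least memory attainable in this way is the weighted pebble game, which is PSPACE-complete on general graphs (Gilbert et al., 1980).

That classical result seems far from practice. Its reduction wires a Boolean formula into the edges of the graph, whereas a neural network is often a sequence of layers with some skip connections. Planners exploit low treewidth (Kumar et al., 2019) or limit how often an operator may run (Jain et al., 2020; Bartan et al., 2023). Fomin et al. (2026) proved that feasibility under any fixed cap on recomputation is strongly NP-complete at treewidth two. For unrestricted recomputation they record only the classical bound on general graphs.

We determine the complexity of the unrestricted problem on narrow graphs.

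**A chain with skip connections is already PSPACE-complete.** The hard graphs are paths divided into blocks, in which some operators also read the input of their block (Theorem 3). The order of first computations is forced, so scheduling without recomputation is trivial. The edges depend only on the quantifier prefix and the number of clauses. The clauses themselves are written into the tensor sizes, and distant blocks communicate through the memory they leave free.

**The unweighted game is also hard at constant width.** If operators may have many inputs, the problem is PSPACE-complete with unit weights at pathwidth five (Theorem 4).

**Neither caps nor certificates suffice.** Unless NP = PSPACE, neither feasibility nor infeasibility on chains has short proofs (Corollary 5). Reaching the optimum can require a cap of $2^{\Omega(|V|)}$, even when one more unit of memory removes the need to recompute at all (Proposition 6). Without recomputation, the trap certificates of Fomin et al. can miss the optimum by a factor of $\Theta(|V|)$ (Proposition 7).

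## 2 Background and Model

**Schedules.** A computation graph is a DAG with a single sink and integer weights $w(v)\ge0$. A schedule starts with empty memory and must compute the sink. Each step either deletes a resident vertex or computes a non-resident vertex whose predecessors are all resident. "At time $t$" refers to the state after step $t$, so a vertex and its inputs are resident together when it is computed.

The peak is the largest total weight resident at any time. We write $\mathrm{OPT}_\infty$ for the least peak, and $\mathrm{OPT}_1$ for the least peak of a *one-shot* schedule, which computes every vertex once. Deciding $\mathrm{OPT}_\infty\le B$ is a reachability problem on subsets of $V$, so it is in PSPACE by Savitch's theorem.

**Definition 1 (Stem chain).** A stem chain consists of a directed path through all vertices, together with skip edges. The path is cut into blocks, with consecutive blocks sharing one vertex. Every skip edge leads from the first vertex of a block, its *stem*, to a later vertex of that block.

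A residual block is the case of a single skip edge. A stem chain has one topological order and in-degree at most two. It is outerplanar and two-terminal series–parallel. Its pathwidth is at most two, using bags that contain the current stem and two consecutive vertices.

All our lower bounds on schedules with recomputation use one observation.

**Lemma 2 (Tracing).** *Let $u_1\to\dots\to u_k$ be a path with no vertex resident at time $s$, and let $u_k$ be resident at time $t>s$. There are times $s<t_1<\dots<t_k\le t_{k+1}=t$ such that $u_j$ is computed at $t_j$ and stays resident through $t_{j+1}$.*

*Proof.* For $j=k,\dots,1$, let $t_j$ be the last computation of $u_j$ up to time $t_{j+1}$. It lies after $s$, because $u_j$ is resident at $t_{j+1}$ and not at $s$. ∎

We call $t_j$ the *traced time* of $u_j$. At every time in $[t_j,t]$, one of $u_j,\dots,u_k$ is resident.

## 3 Hardness on a Single Chain

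**Theorem 3.** *Deciding whether $\mathrm{OPT}_\infty\le B$ is PSPACE-complete on stem chains, even when the weights are positive and all numbers are written in unary.*

The proof (Appendix A) reduces from quantified Boolean formulas. It has three ingredients.

**A checkpoint stores a truth value.** Every literal has a residual block with a long branch, called its *arm*. The entrance to the arm is so heavy that it cannot be passed again while later work is under way. The schedule must therefore keep a checkpoint on the arm. A checkpoint at the start means false, and one at the end means true. The late checkpoint is heavier, but it saves walking the arm again.

**The budget evaluates the formula.** Arms alternate between heavy *hills* and light *valleys*. When the last false arm leaves its $j$-th hill, every false arm holds at least the weight of its $j$-th valley. That valley is slightly heavier if the literal occurs in clause $j$. The sum fits exactly when the clause has a true literal. No edge joins a literal to a clause.

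**Later blocks act as quantifiers.** A control block uses barriers to evict its input repeatedly, and so forces repeated evaluation of the chain before it. For a universal variable it has two phases. In the first, the barriers leave room only for the early checkpoint. In the second, the block holds one extra unit while its input is rebuilt, which is affordable only with the late checkpoint.

Appendix A.5 gives a series–parallel variant with out-degree two, whose skip edges are nested as in a U-Net.

## 4 Hardness Without Weights

Replacing a vertex of weight $w$ by $w$ unit vertices would destroy bounded treewidth. The unweighted game therefore needs its own reduction.

**Theorem 4.** *Deciding whether $\mathrm{OPT}_\infty\le B$ is PSPACE-complete on DAGs with unit weights and pathwidth at most five.*

In the proof (Appendix B), all clauses feed one vertex. Each false literal forces an extra value into memory. Scratch requirements impose a bound on the number of such values in every prefix of a fixed list. Each clause is followed in the list by its complemented literals, so that earlier clauses always contribute the same total. A prefix bound then tests a single clause.

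**The restrictions cannot be tightened much further.** A single-sink DAG of treewidth one is an in-tree. Tracing back from its sink turns any schedule into a one-shot schedule with no larger peak, and Liu (1987) solves the one-shot problem on in-trees in polynomial time.

For bounded treewidth and in-degree, Kumar et al. (2019) give $\mathrm{OPT}_\infty=O(w_{\max}\log|V|)$. If the weights are also positive and polylogarithmic, exhaustive search takes quasi-polynomial time. So Theorem 3 needs large weights and Theorem 4 needs large in-degrees, unless PSPACE has quasi-polynomial algorithms.

*Table 1. Complexity of peak feasibility.*

| Graphs | Recomputation | Result |
|---|---|---|
| arbitrary | unrestricted | PSPACE-complete (Gilbert et al.) |
| treewidth two | any fixed cap | strongly NP-complete (Fomin et al.) |
| treewidth one | unrestricted | polynomial (Liu) |
| stem chains, unary weights | unrestricted | **PSPACE-complete** |
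| pathwidth five, unit weights | unrestricted | **PSPACE-complete** |

## 5 Caps, Certificates and Their Limits

**Corollary 5.** *Feasibility with caps written in binary is PSPACE-complete on stem chains. Unless NP = PSPACE, neither $\mathrm{OPT}_\infty\le B$ nor $\mathrm{OPT}_\infty>B$ has polynomial-size, polynomial-time checkable certificates on stem chains. Under the same assumption, the question has no polynomial-time translation into feasibility of an integer linear program.*

A shortest feasible schedule never repeats a state, so the cap $2^{|V|}$ is no restriction, and binary counters fit in polynomial space. The other claims hold because PSPACE is closed under complement and integer programming is in NP.

The insufficiency of small caps needs no complexity assumption.

**Proposition 6.** *For every $d\ge1$ there is a stem chain on $7d+1$ vertices with $\mathrm{OPT}_1=d+3$ and $\mathrm{OPT}_\infty=d+2$, in which every schedule of peak $d+2$ computes the source at least $2^d$ times.*

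**One-shot certificates.** Fomin et al. define two minimum-cut lower bounds $\mathcal F$ and $\mathcal R$ on $\mathrm{OPT}_1$. They ask whether the larger one is always within a constant factor of the optimum.

**Proposition 7.** *There are arbitrarily large DAGs with weights in $\{0,1\}$ for which $\mathcal F\le2$, $\mathcal R\le4$ and $\mathrm{OPT}_1=\Omega(|V|)$. This ratio is the worst possible up to a constant factor.*

Appendix C recalls the definitions and proves both propositions.

## 6 Related Work

**Complexity of pebbling.** One-shot pebbling is NP-complete (Sethi, 1975). The PSPACE-completeness theorem of Gilbert et al. (1980) was strengthened to additive inapproximability by Chan et al. (2015) and Demaine and Liu (2017). These reductions join variable gadgets to clause gadgets and give no constant bound on treewidth. From Gilbert et al. we take the plan of nesting quantifiers by decreasing memory thresholds. Our unweighted existential gadget also adapts their idea of rebuilding one side of a variable after the inner formula has been checked.

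**Narrow computation graphs.** Hills and valleys come from Liu (1987). Jin et al. (2023) use parallel paths competing for memory to prove strong NP-hardness of one-shot scheduling on series–parallel graphs. The closest work is Fomin et al. (2026), who extend that hardness to every fixed cap. We use their device of eviction barriers, and Proposition 7 replaces the complete graph in their pairwise-merge example by an expander. To our knowledge, PSPACE-hardness of pebbling was not known for any class of bounded treewidth. Exponential slowdowns from saving a pebble are classical on general graphs (van Emde Boas and van Leeuwen, 1979).

**Other PSPACE-complete problems at small width.** Reconfiguration problems can be PSPACE-complete at bounded bandwidth (Wrochna, 2018) and on outerplanar graphs (Mouawad and Siebertz, 2026). Those problems have reversible moves, and we do not use their reductions.

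## 7 Limitations

The theorems concern the exact optimum. They do not decide whether $(1+\varepsilon)\mathrm{OPT}_\infty$ can be attained efficiently at bounded treewidth for fixed $\varepsilon$. The tensor sizes are adversarial, so the results are consistent with small caps working well on existing models. We leave open chains with only one skip edge per block, and unit weights at pathwidth two to four.

## 8 Conclusion

Exact rematerialization is polynomial at treewidth one and PSPACE-complete at treewidth two, even when there is no operator order to choose. A shared memory budget carries enough information between the parts of a narrow graph to evaluate a quantified formula. Unless NP = PSPACE, a compact formulation has to restrict the schedules it considers, even on chains.

## Appendix overview

The proofs follow the order of the main text. Both reductions start from
$$\Phi=Q_1y_1\cdots Q_ny_n\,\psi,$$
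where $\psi$ is in 3-CNF. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973). We assume that $n\ge2$, that every variable occurs, and that each clause has three literal occurrences, possibly repeated. Other notation is local to each appendix.

## A Stem chains

### A.1 The construction

There are $N=2n$ *levels*. Level $2r-1$ stands for the literal $y_r$, and level $2r$ for $\neg y_r$. Level $i$ is *universal* if $i=2r-1$ and $Q_r=\forall$. Put $u_i=1$ for universal levels and $u_i=0$ otherwise.

Add all clauses $y_r\vee\neg y_r$ to $\psi$. Write the resulting clauses as sets of levels $C_1,\dots,C_{m-1}$. Define
$$g=n+1,\quad \Lambda=2g,\quad \Delta=m\Lambda,\quad M=N\Delta,\quad R=6MN,$$
$$R_i=R+2M(N-i),\qquad B=R_0+n\Delta.$$
For $0<j<m$, with $[\cdot]$ denoting an indicator, let
$$e_i(0)=0,\qquad e_i(j)=j\Lambda+g\,[i\in C_j],\qquad e_i(m)=\Delta-u_i,$$
$$H_j=R-n(M+j\Lambda)-g(|C_j|-1),\qquad H_m=R-n(M+\Delta).$$
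Each function $e_i$ is increasing. For $1\le j\le m$ we have $\Lambda\le e_i(j)\le\Delta$ and $2M\le H_j\le R-2M$.

**Literal blocks.** For $i=1,\dots,N$, the chain contains the block
$$z_{i-1}\to c_i\to a_i\to v_{i,0}\to h_{i,1}\to v_{i,1}\to\dots\to h_{i,m}\to v_{i,m}\to z_i$$
with the skip edge $z_{i-1}\to z_i$. *Arm $i$* is the part from $v_{i,0}$ to $v_{i,m}$. Its valleys are the $v_{i,j}$ and its hills are the $h_{i,j}$. The weights are $w(z_0)=w(c_i)=0$ and
$$w(z_i)=2Mi,\quad w(a_i)=R_{i-1}-M,\quad w(v_{i,j})=M+e_i(j),\quad w(h_{i,j})=H_j.$$
Next comes a single edge $z_N\to x_N$, with $w(x_N)=4MN$.

**Control blocks.** For $i=N,\dots,1$, the chain continues with the block
$$x_i\to p_1\to b_1\to q_1\to p_2\to\dots\to p_L\to b_L\to q_L\to p_{L+1}=x_{i-1}.$$
It has skip edges $x_i\to p_l$ for $2\le l\le L+1$, and $w(x_{i-1})=2M$.

A triple $(p_l,b_l,q_l)$ is a *round*. A *phase* $(\varphi,\beta)$ consists of $m+2$ consecutive rounds with
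$$w(p_l)=M,\qquad w(b_l)=R_{i-1}-2M+\beta,\qquad w(q_l)=M+\varphi.$$

- A non-universal level has the single phase $(0,0)$.
- A universal level $i=2r-1$ has the phase $(0,(n-r+1)\Delta)$, followed by the phase $(1,0)$.

The result is a stem chain with sink $x_0$. It has $O(nm)$ vertices, and all numbers are $O(n^3m)$. Only $z_0$ and the $c_i$ have weight zero. The valleys, and the vertices $p_l,q_l$ with $l\le L$, have weights in $[M,2M)$. Every other vertex weighs at least $2M$.

**Contexts and runs.** A *context* of depth $i$ is a sequence
$$\kappa=((k_1,\varphi_1),\dots,(k_i,\varphi_i)),\qquad k_l\in\{0,\dots,m\},\quad\varphi_l\in\{0,1\}.$$
Its *checkpoints* are the vertices $v_{l,k_l}$ for $l\le i$. Its *slack* is
$$\sigma(\kappa)=n\Delta-\sum_{l\le i}\big(e_l(k_l)+\varphi_l\big)\le n\Delta<M.\tag{1}$$

A *$\kappa$-run* is a sequence of steps on the prefix of the chain ending at $x_i$, subject to three conditions.

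1. The checkpoints and zero-weight vertices are resident throughout, and nothing else is resident initially.
2. The last step computes $x_i$.
3. The *load*, meaning the resident weight excluding the checkpoints, never exceeds $R_i+\sigma(\kappa)$.

Call $\kappa$ *feasible* if a $\kappa$-run exists.

The empty context is feasible if and only if $\mathrm{OPT}_\infty\le B$. A schedule gives a run by keeping the zero-weight vertices resident. Conversely, a run can be preceded by one pass through the literal blocks that leaves only the zero-weight vertices in memory. In block $i$ this pass holds $z_{i-1}$ and two consecutive vertices, of total weight at most $2M(i-1)+R_{i-1}=R_0\le B$.

### A.2 The literal blocks test the formula

A context of depth $N$ *encodes* an assignment if $k_i=m$ for its true literals and $k_i=0$ for its false literals. The encoding is *exact* if also $\varphi_i=u_i$ for true literals and $\varphi_i=0$ for false literals. An exact encoding has slack zero.

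**Lemma 8.** *(a) A feasible context of depth $N$ has nonnegative slack and encodes an assignment satisfying $\psi$. (b) The exact encoding of a satisfying assignment is feasible.*

*Proof.* (a) Fix a run and write $\sigma$ for the slack. Computing $x_N$ has load at least $w(z_N)+w(x_N)=R$, so $\sigma\ge0$.

For $1\le j\le m$ let $S_j=\{i:k_i<j\}$. We claim that if $S_j\ne\emptyset$, then
$$H_j+\sum_{i\in S_j}\big(M+e_i(j)\big)\le R+\sigma.\tag{2}$$
For each $i\in S_j$, trace the path
$$v_{i,j}\to\dots\to v_{i,m}\to z_i\to z_{i+1}\to\dots\to z_N$$
back from the end of the run. None of its vertices is resident initially. Let $t$ be the latest of the traced times of the vertices $v_{i,j}$. At time $t$, some $j$-th hill is resident, and each of these paths has a resident vertex.

Let $l\ge0$ be the largest index with $z_l$ resident at $t$. Its weight $2Ml$ covers the terms of (2) with $i\le l$. For $i\in S_j$ with $i>l$, the resident vertex is on arm $i$, at or after $v_{i,j}$, so it weighs at least $M+e_i(j)$. The vertices counted are distinct, and none is a checkpoint. This proves (2).

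If $|S_m|>n$, the left side of (2) for $j=m$ is at least
$$R-n(M+\Delta)+(n+1)(M+\Delta-1)\ge R+M,$$
contrary to (1). Hence at least $n$ levels have $k_i=m$. Any $n$ of them contribute at least $n\Delta-n$ to the sum in (1), so $\sigma\le n$. Since $\sigma\ge0$, the other $n$ levels contribute at most $n<\Lambda$ in total, and therefore have $k_i=0$.

Thus all $S_j$ equal one set $S$ of size $n$. For $j<m$, inequality (2) becomes
$$g\big(|C_j\cap S|-|C_j|+1\big)\le\sigma\le n<g.$$
Every clause therefore has a level outside $S$. The clauses $y_r\vee\neg y_r$, together with $|S|=n$, show that exactly one literal of each variable is outside $S$.

(b) Let $S$ be the set of false levels. For $j=1,\dots,m$, advance each arm in $S$ in turn from $v_{i,j-1}$ to $v_{i,j}$. Delete each vertex other than a checkpoint as soon as its successor has been computed. The load in stage $j$ is at most the left side of (2). This is at most $R$, by the definition of $H_m$ when $j=m$, and because $C_j$ is satisfied when $j<m$.

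Now compute $z_1,\dots,z_N$, keeping two at a time. The load is at most $n(M+\Delta)+4MN\le R$. Finally reduce the load to $z_N$ alone and compute $x_N$, with load $R$. ∎

### A.3 Every phase contains an inner run

**Lemma 9.** *Let $\kappa$ be a feasible context of depth $i-1$. For every phase $(\varphi,\beta)$ of level $i$, there is a $k$ such that $\kappa$ extended by $(k,\varphi)$ is feasible and*
$$e_i(k)+\varphi+\beta\le\sigma(\kappa).\tag{3}$$

*Proof.* In a $\kappa$-run, trace the path $p_1\to b_1\to\dots\to p_{L+1}$ of control block $i$ back from the last step. Let $t_l$ and $t'_l$ be the traced times of $q_l$ and $p_{l+1}$. Then $q_l$ is resident on $[t_l,t'_l]$, and $x_i$ is resident at $t'_l$.

*The arm cannot be restarted.* From $t_1$ on, some vertex of the traced path is resident, and it weighs at least $M$. Computing $v_{i,0}$ in this period would give load at least
$$w(a_i)+w(v_{i,0})+M=R_{i-1}+M,$$
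which is too large by (1).

*Each barrier leaves exactly one valley.* At $t_l$ both $b_l$ and $q_l$ are resident. The rest of the load is at most
$$M+\sigma(\kappa)-\beta-\varphi<2M.\tag{4}$$
It therefore comes from at most one vertex of positive weight.

Consider the path that follows arm $i$ from $v_{i,0}$ and continues through $z_i,\dots,z_N,x_N,\dots,x_i$. Some vertex on it is resident at $t_l$, since otherwise Lemma 2 would give a later computation of $v_{i,0}$. The path contains no checkpoint of $\kappa$, and its only vertices of weight below $2M$ are valleys of arm $i$. Hence the rest of the load at $t_l$ is a single valley $v_{i,j_l}$. By (4), $k=j_l$ satisfies (3).

*Some round keeps its valley.* After $t_1$, a vertex of arm $i$ is computed only when its predecessor on the arm is resident. So the earliest resident vertex of the arm never moves backward, and an empty arm stays empty. In particular, $j_1\le j_2\le\cdots$.

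A phase has $m+2$ rounds and the arm has $m+1$ valleys. Two consecutive rounds of the phase therefore have $j_l=j_{l+1}=k$. It follows that $v_{i,k}$ is resident throughout $[t_l,t_{l+1}]$.

Take the steps from $t_l$ to the next computation of $x_i$, which occurs before $t'_l<t_{l+1}$. Restrict them to the prefix ending at $x_i$, and let $\kappa'$ be $\kappa$ extended by $(k,\varphi)$. These steps satisfy conditions 1 and 2 for $\kappa'$. Since $q_l$ and $v_{i,k}$ are held throughout, their load with respect to $\kappa'$ is at most
$$R_{i-1}+\sigma(\kappa)-(M+\varphi)-(M+e_i(k))=R_i+\sigma(\kappa').\tag{5}$$
They form a $\kappa'$-run. ∎

### A.4 Proof of Theorem 3

We show that the empty context is feasible if and only if $\Phi$ is true.

*If.* Fix a winning existential strategy. Call a context *good* if it is a prefix of the exact encoding of some play that follows this strategy. Good contexts have nonnegative slack, equal to $(n-r+1)\Delta$ at depth $2r-2$. We prove that they are feasible by downward induction. Depth $N$ is Lemma 8(b).

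Let $\kappa$ be good of depth $i-1$. For each phase $(\varphi,\beta)$ of level $i$, choose a good extension $\kappa'$ by some $(k,\varphi)$. At a universal level, $k=0$ in the first phase and $k=m$ in the second. Inequality (3) holds in every case. When $\beta=0$ it says $\sigma(\kappa')\ge0$, and otherwise it is an equality.

Compute $a_i$ and $v_{i,0}$, with load $R_{i-1}$, and delete $a_i$. On reaching a phase that needs $k=m$, walk along the arm to $v_{i,m}$, deleting the vertices left behind. This has load at most $R+M\le R_{i-1}$, even if some $p_l$ is being held.

By a *call* we mean performing the $\kappa'$-run of the current phase and then deleting everything it computed except $x_i$. Make a call, compute $p_1$, and delete $x_i$. Then process each round as follows.

1. Compute $b_l$, delete $p_l$, compute $q_l$, and delete $b_l$. The load is at most $R_{i-1}+\beta+\varphi+e_i(k)$, which is allowed by (3).
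2. Make a call while holding $q_l$. This is allowed by the identity in (5).
3. Compute $p_{l+1}$, with load at most $4MN+6M\le R$. Unless the block is finished, delete $q_l$ and $x_i$.

This is a $\kappa$-run.

*Only if.* Starting from the empty context, apply Lemma 9 repeatedly. We obtain a tree of feasible contexts in which each node of depth $i-1$ has one child per phase of level $i$. All leaves have depth $N$. By Lemma 8(a), every leaf encodes a satisfying assignment and has nonnegative slack.

Let $i=2r-1$ be universal, and let $\kappa$ be a node of depth $i-1$. Since $\kappa$ extends to a leaf, $r-1$ of its levels have $k_l=m$. Hence
$$\sigma(\kappa)\le n\Delta-(r-1)(\Delta-1)\le(n-r+1)\Delta+n.$$
For the child from the first phase, (3) now gives $e_i(k)\le n<\Lambda$. That child has $k=0$.

Consequently, in any leaf, a universal level with $k_i=m$ has $\varphi_i=1$. Each of the $n$ true levels then contributes exactly $\Delta$ to the sum in (1). Nonnegative slack forces $\varphi_i=0$ at all false levels. So every child from a second phase has $k=m$.

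The value of $y_r$ is fixed at depth $2r-1$. The tree contains both values wherever $y_r$ is universal, and all its leaves satisfy $\psi$. It is therefore a winning strategy, and $\Phi$ is true.

*Positive weights.* As in Fomin et al., replace each $w(v)$ by $(|V|+1)w(v)+1$ and $B$ by $(|V|+1)B+|V|$. The same sets of vertices fit in memory, and the numbers remain polynomial. ∎

### A.5 Out-degree two

In each control block, replace the edges leaving $x_i$ by a path
$$x_i=s_{L+1}\to s_L\to\dots\to s_1\to p_1$$
and the skip edges $s_l\to p_l$ for $2\le l\le L+1$. Give the new vertices weight $2M$. The skip edges are nested, so the graph remains two-terminal series–parallel with one topological order. Its in-degrees and out-degrees are at most two.

In Lemma 9, bound (4) shows that no $s_j$ is resident at $t_l$. Since $s_{l+1}$ is resident at $t'_l$, Lemma 2 gives a computation of $x_i$ between these times, which is all that the proof needs. In the "if" direction, follow each call by a walk from $x_i$ to the required $s_j$. Its load is at most $4MN+6M\le R$.

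## B Unit weights

### B.1 The construction

To give a vertex $v$ *scratch* $s$, add $s$ helper sources whose only successor is $v$. They must be resident when $v$ is computed, and they can be created just before that step and deleted just after it. We therefore ignore the helpers and charge $s$ extra units to the step computing $v$. Unspecified scratch is zero.

Let the clauses be $C_1,\dots,C_m$. Put $D=6m+1$ and $R=D+3m+1$.

**Cells.** A *cell* is an edge from a *tail* to a *head*. For each occurrence of a literal $\ell$ in $C_j$, create two cells:

- one labelled $\ell$, whose head has *rank* $D+3j-1$;
- one labelled $\neg\ell$, whose head has rank $D+3j$.

Also create $D$ sources of rank $D$, called *pads*. A head or pad of rank $k$ has scratch $R-k$. A vertex $x_n$ reads all heads and all pads. Under an assignment, a cell is true or false according to its label.

Variable $y_i$ has $c_i$ *positive* cells, labelled $y_i$, and $c_i$ *negative* cells, where $1\le c_i\le3m$. Set
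$$\rho_n=R,\qquad \rho_{i-1}=\rho_i+2c_i+[Q_i=\forall],\qquad B=\rho_0.$$
Gadget $i$ consists of the cells of $y_i$ and the vertices in the first column of the appropriate table. Here $\rho=\rho_{i-1}$ and $c=c_i$, and all cells mentioned belong to $y_i$.

| Universal gadget | Predecessors | Scratch |
|---|---|---|
| $p_0$ and each tail | none | $\rho-2c-1$ |
| $u$ | $x_i$, $p_0$, positive tails, negative heads | $0$ |
| $p_1$ | $u$ | $\rho-2c-2$ |
| $x_{i-1}$ | $x_i$, $p_1$, negative tails, positive heads | $0$ |

| Existential gadget | Predecessors | Scratch |
|---|---|---|
| each positive tail | none | $\rho-c$ |
| $d$ | positive tails | $0$ |
| each negative tail | $d$ | $\rho-2c-1$ |
| $b$ | $x_i$ | $\rho-2c-2$ |
| $u$ | $b$, all $2c$ heads | $0$ |
| $x_{i-1}$ | $u$, negative tails | $0$ |

The graph has polynomial size, and its only sink is $x_0$.

**Pathwidth.** Put $x_n$ in every bag. Begin with one bag per pad, then process the gadgets from $n$ down to $1$.

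- For a universal gadget, let $K=\{u,x_{i-1}\}$ and use the bags $K\cup\{x_i\}$, $K\cup\{p_0\}$, $K\cup\{p_1\}$.
- For an existential gadget, use $\{x_i,b\}$ and $\{b,u\}$, and let $K=\{u,d,x_{i-1}\}$.

Then, for each cell of the gadget, use $K\cup\{\text{tail}\}$, $K\cup\{\text{tail},\text{head}\}$, $K\cup\{\text{head}\}$. Every bag has at most six vertices. Each vertex with scratch occurs in a bag of size at most five, which we repeat once per helper, with that helper added. The width is at most five.

### B.2 From a schedule to a strategy

Fix a schedule of peak at most $B$. For an assignment $\alpha$ to $y_1,\dots,y_i$, an *$\alpha$-interval* is a time interval $[s,t]$ with the following properties.

- **(I1)** Vertex $x_i$ is computed at $t$. At time $s$, neither $x_n$, nor a pad, nor a vertex of gadgets $i+1,\dots,n$ is resident.
- **(I2)** Throughout the interval, every cell of $y_1,\dots,y_i$ has a resident endpoint, and every false one has its tail resident. Each universal gadget among the first $i$ has $p_0$ or $p_1$ resident.
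- **(I3)** At time $s$, no cell that is false under $\alpha$ has its head resident.

Property (I2) accounts for $B-\rho_i$ resident vertices at all times, counting false cells by their tails.

**Lemma 10.** *If an $\alpha$-interval exists, then $Q_{i+1}y_{i+1}\cdots Q_ny_n\,\psi$ is true under $\alpha$.*

*Proof.* We use downward induction.

*Complete assignments.* Suppose that $\alpha$ falsifies $C_j$. Let $Z$ consist of the pads and the heads of false cells of rank at most $D+3j-1$. Each earlier clause has exactly three false cells, so $|Z|=D+3j$. No vertex of $Z$ is resident at $s$, and all are resident at $t$. The first step in the interval after which all are resident computes a vertex of $Z$. It costs at least
$$(B-R)+(D+3j)+\big(R-(D+3j-1)\big)=B+1,$$
a contradiction.

For the inductive step, let $[s,t]$ be an interval for an assignment to $y_1,\dots,y_{i-1}$. Call a step in it *full* if its scratch, together with specified resident vertices outside the first $i-1$ gadgets, amounts to $\rho$. At a full step, the only other resident vertices are the $B-\rho$ counted in (I2).

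*Universal gadget.* By Lemma 2, both $u$ and $x_{i-1}$ are computed in $(s,t]$. Let $v$ be either of them, computed at time $t_v$, and let $p\in\{p_0,p_1\}$ be its predecessor. From $t_v$, trace $p\to v$ and, for each of the $2c$ cells, the path tail $\to v$ or tail $\to$ head $\to v$. Let $s'$ be the latest traced time of $p$ or of a tail.

Throughout $[s',t_v]$, vertex $p$ is resident, each of these cells has a resident endpoint, and the tails read by $v$ are resident. The step at $s'$ is full. If it computes a tail or $p_0$, it has $2c+1$ such vertices and scratch $\rho-2c-1$. If it computes $p_1$, then $u$ is also resident and the scratch is $\rho-2c-2$.

Thus $x_i$ is not resident at $s'$, and it is computed at some $t'\in(s',t_v)$. Fullness gives the initial conditions in (I1) and (I3). So $[s',t']$ is an interval for the assignment extended by $y_i=\text{false}$ if $v=u$, and by $y_i=\text{true}$ if $v=x_{i-1}$. The inductive hypothesis applies to both.

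*Existential gadget.* Trace $b\to u\to x_{i-1}$ from $t$, obtaining times $t_b<t_u$. From $t_u$, trace tail $\to$ head $\to u$ for each cell. Let $s'$ be the latest traced time of a tail. Each of the $2c$ cells has a resident endpoint throughout $[s',t_u]$.

The tail computed at $s'$ is negative, since a positive one would need $2c+(\rho-c)>\rho$. Counting $d$, the step at $s'$ is full. Neither $b$ nor $x_i$ is resident then. Hence $s'<t_b$, and $x_i$ is computed at some $t'\in(s',t_b)$.

The step at $t_b$ is also full, counting $2c$ endpoints, $x_i$ and $b$. At that time $d$ is absent, and each cell has exactly one resident endpoint. If this endpoint is the tail, the traced head is computed after $t_b$, so the tail is resident throughout $[s',t_b]$.

We claim that all negative tails or all positive tails are resident at $t_b$. Suppose that a negative tail is absent. It is resident at $t$, so Lemma 2 shows that $d$ is computed at some $t_d\in(t_b,t)$. Trace the positive tails from $t_d$ within $(s,t_d]$, and let $t''$ be the latest of their traced times. The $c$ positive tails and the scratch $\rho-c$ make that step full, so neither $b$ nor $u$ is resident at $t''$. But one of $b,u$ is resident at every time in $[t_b,t]$. Hence $t''<t_b$, and all positive tails are resident at $t_b$.

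Choose a sign whose tails are all resident at $t_b$, and set $y_i$ to make those cells false. Then $[s',t']$ is an interval for the extended assignment, and the inductive hypothesis applies. ∎

### B.3 From a strategy to a schedule

**Lemma 11.** *Suppose that the rest of $\Phi$ is true under an assignment to $y_1,\dots,y_i$. Starting from the tails of its false cells and the heads of its true cells, and never deleting them, we can compute $x_i$ with at most $\rho_i$ additional memory.*

*Proof.* We use downward induction and count only additional memory.

For $i=n$, compute the pads and the heads of false cells in order of rank. Every clause has at most two false occurrences, so at most $k$ of these vertices have been computed when one of rank $k$ is computed. That step costs at most $R$. Computing $x_n$ then costs $D+3m+1=R$.

Now consider gadget $i$. Since $\rho\ge R+2c\ge4c+2+3m$, any step with at most $4c+2$ resident vertices and scratch at most $3m$ fits. This covers the steps below that compute a head or a vertex without scratch.

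Once all $2c$ tails are resident, *evaluating* a value of $y_i$ means the following. Replace the tail of each true cell by its head, one cell at a time. Compute $x_i$ by induction, and delete everything else that the inductive computation created.

*Universal gadget.* Compute $p_0$ and all tails, at cost at most $\rho$. Evaluate $y_i=\text{false}$, at cost at most $2c+1+\rho_i=\rho$. Compute $u$ and delete the other additional vertices. Compute $p_1$, delete $u$, and compute the tails again, at cost at most $\rho$. Evaluate $y_i=\text{true}$ and compute $x_{i-1}$.

*Existential gadget.* Compute the positive tails, then $d$, then the negative tails, at cost at most $\rho$. Delete $d$ and evaluate a winning value of $y_i$, at cost at most $2c+\rho_i=\rho$. Compute $b$, at cost $\rho$, and delete $x_i$. Compute the heads of the false cells while keeping their tails. Compute $u$, then delete $b$ and the $2c$ heads.

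If the negative tails remain, compute $x_{i-1}$. Otherwise the positive tails remain. In that case compute $d$, delete the positive tails, and compute the negative tails, at cost at most $(c+2)+(\rho-2c-1)\le\rho$. Then compute $x_{i-1}$. ∎

*Proof of Theorem 4.* A schedule of peak at most $B$, up to its first computation of $x_0$, is an interval for the empty assignment. Lemmas 10 and 11 with $i=0$ show that $\mathrm{OPT}_\infty\le B$ if and only if $\Phi$ is true. ∎

## C Caps and trap bounds

### C.1 Proof of Proposition 6

Let $B=d+2$. Starting from a source $x_d$, take for $i=d,\dots,1$ the block
$$x_i\to p\to b\to q\to p'\to b'\to q'\to x_{i-1}$$
with skip edges $x_i\to p'$ and $x_i\to x_{i-1}$. Give $b$ and $b'$ weight $B-i$, and all other vertices weight one.

The one-shot schedule must hold $x_i$ across $b$ and $b'$. Its peak is $B+1$, attained in block 1. Computing $b$ in block 1 shows that $\mathrm{OPT}_\infty\ge B$.

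By downward induction, $x_i$ can be computed with memory $B-i$. This is clear for $x_d$. To compute $x_{i-1}$, walk along block $i$, rebuilding $x_i$ from scratch at each of its three uses and deleting it afterwards. At most one unit is held during each rebuilding, and the other steps cost at most $\max(3,B-i+1)=B-i+1$.

Conversely, consider any computation of $x_{i-1}$ that starts with its prefix empty and uses at most $B-i+1$ memory on that prefix. Trace the path of block $i$. At the traced times of $q$ and $q'$, the vertex just computed and its predecessor fill this memory. After each of these times, $x_i$ must be computed from an empty prefix while $q$, respectively $q'$, is held. This gives two disjoint computations of $x_i$ with memory $B-i$. By induction, a schedule of peak $B$ computes $x_d$ at least $2^d$ times. ∎

### C.2 Proof of Proposition 7

An *ideal* is a set of vertices closed under predecessors. Let $L(X)$ be the weight of the vertices of an ideal $X$ that have a successor outside $X$. Let $A(v)$ be the strict ancestors of $v$, and $D(v)$ its descendants including $v$. With $I$, $T$ and $X$ ranging over ideals, the bounds of Fomin et al. are
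$$\mathcal F=\max_{I\ne V}\ \min_{v\text{ minimal in }V\setminus I}\Big(w(v)+\min_{A(v)\subseteq X\subseteq I}L(X)\Big),$$
$$\mathcal R=\max_{T\ne\emptyset}\ \min_{v\text{ maximal in }T}\Big(w(v)+\min_{T\setminus\{v\}\subseteq X\subseteq V\setminus D(v)}L(X)\Big).$$

For some $\gamma>0$, there are arbitrarily large cubic graphs $\Gamma$ on $k$ vertices in which every set of $k/2$ vertices has at least $\gamma k$ leaving edges (Bollobás, 1988). Create a unit-weight value $a_u$ for each vertex $u$ of $\Gamma$, all fed by a zero-weight source. For each edge $uv$, create a zero-weight merge reading $a_u$ and $a_v$. A zero-weight sink reads all merges. Then $|V|=5k/2+2$.

In $\mathcal F$ we may always choose $X=A(v)$. The resulting cost is one for a value, two for a merge, and zero otherwise. Thus $\mathcal F\le2$.

In $\mathcal R$ we may always choose $X=V\setminus D(v)$. For $v=a_u$, only the three neighbouring values contribute to $L(X)$, so the cost is four. For a merge it is two, and otherwise zero. Thus $\mathcal R\le4$.

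In a one-shot schedule, consider the moment when $k/2$ values have been computed. Each of them with an uncomputed neighbour in $\Gamma$ must still be resident. There are at least $\gamma k/3$ such values, so $\mathrm{OPT}_1=\Omega(|V|)$.

Finally, in any DAG the choice $I=V\setminus D(v)$ gives $\mathcal F\ge w(v)$. Hence $\mathrm{OPT}_1\le\sum_v w(v)\le|V|\,\mathcal F$. ∎
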